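# ON THE ACCURACY OF VOLUME-MATCHING SURFACES OVER SUBREGIONS OF UNEQUAL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyn and Wahba characterized the smoothest function with prescribed integrals over subregions as the solution of an elliptic boundary value problem of order $2m$. We complete this characterization with sharp estimates that are independent of the number of subregions and of their relative sizes.

The region is a bounded Lipschitz domain in $R^d$, $d\ge2$, and the data are exact. Each subregion has diameter at most $h$, with $h$ small, and contains a ball of radius $\kappa$ times its own diameter. Let $2\le p\le\infty$ and $\mu=m-d/2+d/p$, and let $\kappa$ be fixed and sufficiently small. If $\mu\ge0$, the worst $L_p$ error, over all such partitions and all functions with $m$th derivatives bounded by one, has exact order $h^m$ for $m=1,2$ and exact order $h^\mu$ for $m\ge3$. If $\mu<0$ it is infinite. For $m=1,2$ and $\mu\ge 0$ the upper bound holds for every $\kappa$, and with a local mesh size in place of $h$.

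AMS (MOS) Subject Classifications: 41A15, 41A25, 41A63, 35J40.

Key Words: Laplacian histosplines, Aggregated data, Irregular partitions, Uniform error bounds, Exact order of approximation.

## SIGNIFICANCE AND EXPLANATION

A density map drawn from census totals should be accurate at every point, and not only on the average. Census districts differ greatly in size, and a city ward may border a large rural county. We show that, in the plane, such differences do no harm when roughness is measured by first or second derivatives. If the totals are exact, and the districts are small and each contains a disc of size comparable to its own, the map has the best possible order of uniform accuracy. When roughness is measured by third or higher derivatives, one full order is lost on suitable partitions of the same kind.

## 1. Introduction

Suppose that a population density $u$ on a region $\Omega$ is known only through its totals $s_i$ over subregions $\Omega_1,\dots,\Omega_N$. Tobler [15] and Dyn and Wahba [5] estimate it by the least rough function with these totals. Since the estimate is to be read from a contour map, and is also used as a denominator in computing incidence rates, its pointwise error matters. We ask how large this error can be when the subregions have very different sizes.

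Let $\Omega\subset R^d$, $d\ge2$, be a bounded Lipschitz domain. It is partitioned, up to null sets, into measurable sets $\Omega_i$ of positive measure, which we call cells. Let

$$A(u,v)=\sum_{|\alpha|=|\beta|=m}\int_\Omega a_{\alpha\beta}D^\alpha u\,D^\beta v,\qquad \sum a_{\alpha\beta}(x)y_\alpha y_\beta\ge C_0\sum y_\alpha^2, \tag{1.1}$$

where $a_{\alpha\beta}=a_{\beta\alpha}\in L_\infty(\Omega)$ and $C_0>0$. The volume-matching problem of [5] is

**Problem I-A:** Find $\hat u\in H^m(\Omega)$ minimizing $A(\hat u,\hat u)$ under the conditions

$$\int_{\Omega_i}\hat u=s_i,\qquad i=1,\dots,N. \tag{1.2}$$

Problems I-1 and I-2 are the planar cases of the Dirichlet integral and the thin plate energy. The main result of [5] (Theorems 2.1 and 2.2 there) assumes a rank condition on the polynomials of degree less than $m$. It states that the solution is unique, and is determined by (1.2) together with

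$$A(\hat u,v)=\sum_i\gamma_i\int_{\Omega_i}v,\qquad v\in H^m(\Omega), \tag{1.3}$$

for some constants $\gamma_i$. On a smooth domain, (1.3) is an elliptic equation with a piecewise constant right side and natural boundary conditions. That result gives no estimate of $u-\hat u$.

Write $h_i=\operatorname{diam}\Omega_i$, and let $h$ be an upper bound for the $h_i$. We call the partition *$\kappa$-regular* if

$$\text{each }\Omega_i\text{ contains a ball }B_i=B(x_i,\kappa h_i). \tag{1.4}$$

This condition concerns one cell at a time. Cells need not be convex or connected, and adjacent cells may have any ratio of sizes. We consider

**Problem E:** For $2\le p\le\infty$, find the order as $h\to0$ of

$$\mathcal E_p(h,\kappa)=\sup\|u-\hat u\|_{L_p(\Omega)},$$

where $s_i=\int_{\Omega_i}u$. The supremum is over all $\kappa$-regular partitions with $h_i\le h$ and all $u$ with $\|\nabla^mu\|_\infty\le1$.

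Put $\mu=m-d/2+d/p$. For fixed, sufficiently small $\kappa$ the answer (Theorem 7.1) is:

| | $m=1,2$ | $m\ge3$ |
|---|---|---|
| $\mu\ge0$ | $\mathcal E_p\asymp h^m$ | $\mathcal E_p\asymp h^\mu$ |
| $\mu<0$ | $\mathcal E_p=\infty$ | $\mathcal E_p=\infty$ |

The upper bounds hold for every $\kappa$. In particular, the uniform errors in Problems I-1 and I-2 are $O(h)$ and $O(h^2)$ on $\kappa$-regular partitions. The classical energy argument gives no uniform bound for the first problem, and $O(h)$ for the second.

That argument is due to Duchon [4] for point data, and leads to the order $h^\mu$. Splines defined by local means on bounded domains were also studied by Apprato, Arcangéli and Gaches [1], and the non-negative version of Problem I-1 was characterized by Dyn and Wong [6].

The closest later work belongs to numerical homogenization. Målqvist and Peterseim [10], Owhadi [11], Hou and Zhang [9], and Owhadi and Scovel [12] obtain energy and $L_2$ estimates for energy-minimizing bases, together with exponential decay on regular meshes. For operators of order $2m$, the analysis in [9] prescribes all moments of degree less than $m$ on each cell. Chen and Hou [3] treat variational recovery from averages on a uniform grid for $p=2$, and leave $p\ne2$ open.

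For quasi-uniform point data on compact manifolds, uniform estimates were proved by Hangelbroek, Narcowich and Ward [8]. For scattered averages, Bruni Bruno et al. [2] bound the errors in mean values, and observe that uniform convergence needs further hypotheses on the averaging sets. In one variable, Shadrin [13] bounds the $L_2$ spline projector in the uniform norm for every degree, independently of the knots. The distinction between $m\le2$ and $m\ge3$ found here has no counterpart in that theorem.

Two of our devices are borrowed. Multiplying by a cut-off function and then restoring the constraints locally is the method of [9]–[12]. Section 3 uses the truncation method of De Giorgi and Stampacchia [14], with the smoothed truncations customary for equations of higher order. Boundedness of solutions of such equations when $d=2m$, without volume constraints, goes back to Frehse [7].

Section 2 contains the energy estimates, which we do not claim as new. Section 3 treats the dimension $d=2m$. Section 4 proves the main estimate for $m\le2$, in a local form. The lower bounds are constructed in Sections 5 and 6, and the results are combined in Section 7. Inexact data are not considered.

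## 2. Volume Matching on Fine Partitions.

We write $\|\cdot\|_{p,E}$ for the norm of $L_p(E)$, omitting $E$ when it is $\Omega$, and put $|v|_m=\|\nabla^mv\|_2$. The mean of $f$ over $E$ is $\langle f\rangle_E$, and $Pf$ is the function equal to $\langle f\rangle_{\Omega_i}$ on $\Omega_i$. The Hardy–Littlewood maximal operator $\mathcal M$ acts on functions extended by zero; it is bounded on $L_q$ for $q>1$. Let

$$V=\{v\in H^m(\Omega)\mid Pv=0\}.$$

Positive constants $C,c$ may depend on $\Omega,m,p$ and the bounds for the coefficients. In Sections 3, 4 and 7 they may also depend on $\kappa$. They do not otherwise depend on the partition.

We use the following standard property of a Lipschitz domain. There is $\Theta\ge1$ such that, for $x\in\Omega$ and $0<r\le\operatorname{diam}\Omega$, the set $\Omega\cap B(x,r)$ contains a ball of radius $r/\Theta$. Moreover there is a domain $D(x,r)$ with

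$$\Omega\cap B(x,r)\subset D(x,r)\subset\Omega\cap B(x,\Theta r)$$

on which, after dilation by $1/r$, the Poincaré and Sobolev inequalities hold with uniform constants. One takes a ball, a piece of a cylinder above a Lipschitz graph, or $\Omega$ itself. These constants are unchanged when $\Omega$ is dilated.

The two lemmas of this section do not require (1.4).

**Lemma 2.1:** Let $L$ be a sufficiently large constant. Suppose that $x\in\Omega$, $Lr\le\operatorname{diam}\Omega$, and all cells meeting $B(x,Lr)$ have diameter at most $2r$. Then, with $D=D(x,Lr)$,

$$\sum_{j=0}^m r^{j-m}\|\nabla^jv\|_{2,D}\le C_L\|\nabla^mv\|_{2,D},\qquad v\in V. \tag{2.1}$$

**Proof:** Put $R=Lr$. The Poincaré inequality gives a polynomial $q$ of degree less than $m$ with

$$R^j\|\nabla^j(v-q)\|_{2,D}\le CR^m\|\nabla^mv\|_{2,D},\qquad 0\le j\le m.$$

Let $U$ be the union of the cells meeting $B(x,R/2)$. For $L\ge4$ it lies in $B(x,R)$ and contains a ball of radius $R/(2\Theta)$. Equivalence of norms on polynomials gives

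$$\max_{B(x,\Theta R)}R^j|\nabla^jq|\le CR^{-d/2}\|q\|_{2,U},$$

with $C$ independent of $L$. Since $q=(q-Pq)+P(q-v)$,

$$\|q\|_{2,U}\le CL^{-1}\|q\|_{2,U}+\|q-v\|_{2,U}.$$

For large $L$ the first term on the right is absorbed. The three displayed estimates then give (2.1). ∎

Fix such an $L\ge10\Theta$, and put $h_0=\operatorname{diam}\Omega/L$. From now on $h\le h_0$. Let $0<\varepsilon\le1/(4\Theta L)$. A *mesh function* is a function $\rho:\Omega\to(0,h_0]$, with Lipschitz constant at most $\varepsilon$, such that $\rho\ge h_i$ on $\Omega_i$. Two examples are $\rho\equiv h$ and

$$\rho(x)=\max_i\,\{h_i-\varepsilon\operatorname{dist}(x,\Omega_i)\}\le h. \tag{2.2}$$

On $\Omega\cap B(x,\Theta L\rho(x))$, a mesh function lies between $\frac34\rho(x)$ and $\frac54\rho(x)$. We use the pointwise notation

$$[v]=\sum_{j=0}^m\rho^{j-m}|\nabla^jv| .$$

**Lemma 2.2:** Let $\omega$ be a positive, bounded, continuous function whose values on each set $\Omega\cap B(x,\Theta L\rho(x))$ differ by at most a fixed factor. Then, with $C$ depending on this factor but not on $\varepsilon$,

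$$\|\omega[v]\|_2\le C\|\omega\nabla^mv\|_2,\qquad v\in V. \tag{2.3}$$

**Proof:** Lemma 2.1 with $r=\rho(x)$ gives

$$\int_{\Omega\cap B(x,\rho(x))}\omega^2[v]^2\le C\int_{\Omega\cap B(x,\Theta L\rho(x))}\omega^2|\nabla^mv|^2 .$$

Multiply by $\rho(x)^{-d}$ and integrate over $x\in\Omega$. A given $y$ belongs to the ball on the left whenever $|x-y|<\rho(y)/2$. It belongs to the ball on the right only if $|x-y|<2\Theta L\rho(y)$. In both cases $\rho(x)\asymp\rho(y)$, so Fubini's theorem gives (2.3). ∎

**Theorem 2.1:** For every partition with $h\le h_0$ and all data, Problem I-A has a unique solution, determined by (1.2) and (1.3). Suppose that $s_i=\int_{\Omega_i}u$ with $u\in H^m(\Omega)$. If $2\le p\le\infty$, $\mu\ge0$ and $(p,d)\ne(\infty,2m)$, then

$$\|u-\hat u\|_p\le Ch^\mu|u|_m. \tag{2.4}$$

**Proof:** The functionals in (1.2) are linearly independent, so all data come from some $u$. By Lemma 2.2, $A$ is coercive on $V$. Hence there is a unique $e$ with

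$$e\in V,\qquad A(e,v)=A(u,v)\quad\text{for all }v\in V, \tag{2.5}$$

and $\hat u=u-e$ is the unique minimizer. The functional $A(\hat u,\cdot)$ vanishes on $V$ exactly when it has the form (1.3).

Take $\rho\equiv h$. Then $\|[e]\|_2\le C|e|_m\le C|u|_m$. The Sobolev inequality gives $\|e\|_{p,D(x,h)}\le Ch^\mu\|[e]\|_{2,D(x,h)}$. Summing over a cover by such sets with bounded overlap proves (2.4). ∎

## 3. A Uniform Bound in the Dimension $d=2m$.

In this section and the next the partition is $\kappa$-regular. By scaling a fixed function, choose $b_i\in C_0^\infty(B_i)$ with $\langle b_i\rangle_{\Omega_i}=1$ and $|\nabla^jb_i|\le Ch_i^{-j}$ for $j\le m$. Define

$$Rf=\sum_i\langle f\rangle_{\Omega_i}b_i,\qquad Sf=f-Rf. \tag{3.1}$$

Then $S$ maps $H^m(\Omega)$ into $V$. Put $D_i=D(x_i,h_i)$. This set contains $\Omega_i$ up to a null set, and $|\Omega_i|\ge c|D_i|$. The Poincaré inequality therefore gives

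$$\langle|v|\rangle_{\Omega_i}\le C\langle|v|\rangle_{D_i}\le Ch_i\langle|\nabla v|\rangle_{D_i},\qquad v\in V. \tag{3.2}$$

The sets $D_i$ may overlap arbitrarily often. The balls $B_i$, however, are disjoint, and

$$\langle|f|\rangle_{D_i}\le C\mathcal Mf\quad\text{on }B_i. \tag{3.3}$$

This inequality takes the place of a condition on neighbouring cells.

**Lemma 3.1:** Let $d=2m$, with any $m\ge1$. Let $\Omega$ be dilated so that its diameter is at least $3$. Let $x_0\in\Omega$, and suppose that the cells meeting $\overline B(x_0,3)$ have diameter at most $3$. Suppose that $w\in V$ vanishes outside this ball and satisfies

$$\|w\|_{H^m(\Omega)}\le1,\qquad |A(w,v)|\le\|v\|_{W^{m,4/3}(\Omega)}\quad\text{for all }v\in V. \tag{3.4}$$

Then $\|w\|_\infty\le C$, with $C$ independent of the dilation.

**Proof:** Put $D=D(x_0,3)$, and consider only the cells meeting $\overline B(x_0,3)$. For $k>0$ let

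$$E_k=\{w>k\},\qquad w_k=(w-k)_+,\qquad X(k)=\sum_{j=1}^m\|\nabla^jw\|_{d/j,E_k}.$$

The Sobolev inequality on $D$ gives $X(k)\le C$. By (3.2) and (3.4), the means of $|w|$ over $D$ and over all the $D_i$ are bounded. Hence there is a constant $k_0$ such that, for $k\ge k_0$, the function $w_k$ vanishes on at least half of each of these sets.

Fix $k\ge k_0$ and $\delta>0$, and write $X=X(k)$. The letter $\gamma$ will denote bounds of the form $C(\delta^{-1}+\delta^{-\beta})$, where $C$ and $\beta\ge1$ may change from line to line. We shall prove

$$X(k+3\delta)^2\le\gamma X^3. \tag{3.5}$$

The Sobolev–Poincaré inequality on $D$ gives $\|w_k\|_{12}\le C\|\nabla w_k\|_d\le CX$. Thus

$$|E_{k+\delta}|^{1/4}\le\gamma X^3. \tag{3.6}$$

On $D_i$ we use the same inequality with exponent $q=2d/3$, whose Sobolev conjugate is $2d$:

$$\langle w_k^{2d}\rangle_{D_i}\le Ct_i^{2d},\qquad t_i=h_i\langle|\nabla w_k|^q\rangle_{D_i}^{1/q}.$$

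By (3.3) and the maximal theorem in $L_{3/2}$,

$$\sum_it_i^d\le C\sum_i\int_{B_i}(\mathcal M|\nabla w_k|^q)^{3/2}\le CX^d .$$

Since $w_{k+\delta}\le\delta^{1-2d}w_k^{2d}$ and $2d>3$, it follows that

$$\sum_i\langle w_{k+\delta}\rangle_{\Omega_i}\le C\delta^{1-2d}\Big(\sum_it_i^d\Big)^2\le\gamma X^3. \tag{3.7}$$

Choose a smooth $\Phi$ with $\Phi=0$ on $(-\infty,0]$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[1,\infty)$. For $l=1,2$ put

$$z_l=\varphi_l(w),\qquad\varphi_l(t)=\delta\,\Phi\big((t-k-l\delta)/\delta\big).$$

Then $0\le z_l\le w_{k+\delta}$, and the derivatives of $z_l$ vanish almost everywhere outside $E_{k+\delta}$. The chain rule, justified by smooth approximation of $w$, gives

$$\nabla^mz_l=\varphi_l'(w)\nabla^mw+r_l,\qquad\|r_l\|_2\le\gamma X^2. \tag{3.8}$$

Indeed, $r_l$ is a sum of terms $\varphi_l^{(n)}(w)\nabla^{j_1}w\cdots\nabla^{j_n}w$ with $n\ge2$ and $j_1+\dots+j_n=m$. Hölder's inequality applies because $m/d=1/2$. On $D$ we also have $\|z_l\|_{H^m}\le C(|z_l|_m+\|z_l\|_2)$, which is at most $C+\gamma$.

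Since $d=2m$ and $h_i\le3$, the $b_i$ are bounded in both $H^m$ and $W^{m,4/3}$. Apply (3.4) to $Sz_1$, and then use (3.6) and (3.7):

$$A(w,z_1)=A(w,Sz_1)+A(w,Rz_1)\le C|E_{k+\delta}|^{1/4}\|z_1\|_{H^m}+C\sum_i\langle z_1\rangle_{\Omega_i}\le\gamma X^3 .$$

By (1.1) and (3.8), the left side is at least $c\|\nabla^mw\|_{2,E_{k+2\delta}}^2-\gamma X^3$. Therefore

$$\|\nabla^mw\|^2_{2,E_{k+2\delta}}\le\gamma X^3 .$$

With (3.8) this gives $|z_2|_m^2\le\gamma X^3$. Also $\|z_2\|_2\le|E_{k+\delta}|^{1/4}\|w\|_4\le\gamma X^3$. On $E_{k+3\delta}$, the derivatives of positive order of $z_2$ and $w$ agree. Hence $X(k+3\delta)\le C\|z_2\|_{H^m}$, and (3.5) follows.

Finally let $\delta_0\ge1$, $k_{n+1}=k_n+3\cdot2^{-n}\delta_0$ and $X_n=X(k_n)$. By (3.5),

$$X_{n+1}\le C\delta_0^{-1/2}2^{\beta n/2}X_n^{3/2}.$$

Let $C_1$ be a constant bounding $X_0$. If $\delta_0$ is a sufficiently large constant, induction gives $X_n\le C_12^{-\beta n}$. Thus $X(k_0+6\delta_0)=0$, and so $w\le k_0+6\delta_0$. The same argument applies to $-w$. ∎

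**Corollary 3.1:** If $d=2m$, the partition is $\kappa$-regular and $h\le h_0$, then $\|u-\hat u\|_\infty\le C\|\nabla^mu\|_4$.

**Proof:** Dilate so that $\operatorname{diam}\Omega=3$. By (2.3) and (2.5), the function $c\,e/\|\nabla^mu\|_4$ satisfies (3.4). ∎

## 4. Roughness Criteria of Orders One and Two – The Full Order of Accuracy.

Throughout this section $m\le2$. The restriction enters through the first lemma, which shows that multiplication by a slowly varying function nearly preserves $V$.

**Lemma 4.1:** If $v\in V$ and $\eta\in C^1(R^d)$, then

$$|\langle\eta v\rangle_{\Omega_i}|\le Ch_i^m\,\langle|\nabla^{m-1}v|\rangle_{D_i}\sup_{B(x_i,h_i)}|\nabla\eta| . \tag{4.1}$$

**Proof:** We have $\langle\eta v\rangle_{\Omega_i}=\langle(\eta-\eta(x_i))v\rangle_{\Omega_i}$, and its modulus is at most $h_i\sup|\nabla\eta|\,\langle|v|\rangle_{\Omega_i}$. Use the first inequality in (3.2) if $m=1$, and both if $m=2$. ∎

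The next two lemmas concern a function $e\in V$ such that, for some non-negative $f\in L_2(\Omega)$,

$$|A(e,v)|\le\int_\Omega f\,[v],\qquad v\in V. \tag{4.2}$$

**Lemma 4.2:** If $\varepsilon$ is a sufficiently small constant, independent of $p$, then (4.2) implies

$$r^{-d}\int_{\Omega\cap B(x_0,\Theta Lr)}[e]^2\le C\mathcal M(f^2)(x_0),\qquad x_0\in\Omega,\quad r=\rho(x_0). \tag{4.3}$$

**Proof:** Put

$$T(x)=(r^2+\varepsilon^2|x-x_0|^2)^{1/2},\qquad\omega=(r/T)^d .$$

The function $T$ has Lipschitz constant $\varepsilon$, and $\rho\le\sqrt2\,T$. Hence $T$ and $\omega$ vary by bounded factors on each ball $B(x,\Theta L\rho(x))$. Also $|\nabla^j(\omega^2)|\le C\varepsilon^jT^{-j}\omega^2$ for $j=1,2$. Until $\varepsilon$ is fixed below, all constants are independent of it.

Let $g=\mathcal M(\omega[e])$. Lemma 2.2 gives $\|g\|_2\le C\|\omega\nabla^me\|_2$. On $B_i$ we have $\rho\ge h_i$, so that $[b_i]\le Ch_i^{-m}$. By (4.1) and (3.3),

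$$[R(\omega^2e)]\le C\varepsilon\,\omega(x_i)^2\rho(x_i)^{-1}\langle|\nabla^{m-1}e|\rangle_{D_i}\le C\varepsilon\,\omega g\quad\text{on }B_i .$$

By the Leibniz rule, the function $v=S(\omega^2e)\in V$ therefore satisfies

$$|\nabla^mv-\omega^2\nabla^me|\le C\varepsilon\,\omega g,\qquad[v]\le C\omega g .$$

Inserting $v$ in (4.2) gives

$$\|\omega\nabla^me\|_2^2\le C\|\omega f\|_2\|\omega\nabla^me\|_2+C\varepsilon\|\omega\nabla^me\|_2^2 .$$

Fix $\varepsilon$ so that the last term can be absorbed. Then $\|\omega[e]\|_2\le C\|\omega f\|_2$ by Lemma 2.2. We have $\omega\ge c$ on $B(x_0,\Theta Lr)$, and summation over dyadic annuli gives $\|\omega f\|_2^2\le Cr^d\mathcal M(f^2)(x_0)$. ∎

**Lemma 4.3:** With this $\varepsilon$, if $2\le p\le\infty$ and $\mu\ge0$, then (4.2) implies

$$\|\rho^{-m}e\|_p\le C\|f\|_p. \tag{4.4}$$

**Proof:** For $p=2$, take $v=e$ in (4.2) and use Lemma 2.2. For $2<p<\infty$, combine (4.3) with the Sobolev inequality on $D(x_0,r)$:

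$$r^{-d}\int_{\Omega\cap B(x_0,r)}|\rho^{-m}e|^p\le C\big(\mathcal M(f^2)(x_0)\big)^{p/2},\qquad r=\rho(x_0).$$

Integrate over $x_0$ as in Lemma 2.2, and use the maximal theorem in $L_{p/2}$. For $p=\infty$ and $d<2m$, the estimate follows directly from (4.3) and the Sobolev inequality.

There remains $p=\infty$ with $d=2m\in\{2,4\}$. Fix $x_0$, and normalize by dilation and multiplication so that $\rho(x_0)=1$ and $f\le1$. Put $G=D(x_0,5\Theta)$. By (4.3), $\|e\|_{H^m(G)}\le C$. The cells meeting $\overline B(x_0,3)$ have diameter less than $2$. Those meeting $B(x_0,1)$ lie in $B(x_0,3)$ and have $D_i\subset G$.

Take a fixed cut-off function $\eta\in C_0^\infty(B(x_0,1))$, equal to $1$ on $B(x_0,1/2)$. For $v\in V$, the function $S(\eta v)$ vanishes outside $B(x_0,3)$. Write

$$\nabla^mS(\eta v)=\eta\nabla^mv+Z(v).$$

The Leibniz rule, (4.1), (3.3) and the maximal theorem give, for $1<q<\infty$,

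$$\|Z(v)\|_q\le C_q\|v\|_{W^{m-1,q}(G)},\qquad\|S(\eta v)\|_{W^{m,q}(\Omega)}\le C_q\|v\|_{W^{m,q}(G)} .$$

Let $w=S(\eta e)$. Then $\|w\|_{H^m}\le C$. In the difference $A(w,v)-A(e,S(\eta v))$ the terms containing $\eta\,\nabla^me\,\nabla^mv$ cancel. Hence, for $v\in V$,

$$|A(w,v)|\le|A(e,S(\eta v))|+C\|\nabla^me\|_{2,G}\|Z(v)\|_2+C\|Z(e)\|_4\|\nabla^mv\|_{4/3}\le C\|v\|_{W^{m,4/3}(\Omega)} .$$

Here we used (4.2) for the first term. For the other two we used $W^{1,4/3}(G)\subset L_2(G)$ and $H^1(G)\subset L_4(G)$, which hold since $d\le4$.

Lemma 3.1 now gives $\|w\|_\infty\le C$. By (4.1),

$$\|R(\eta e)\|_\infty\le C\max_ih_i^{m-d/2}\|\nabla^{m-1}e\|_{2,G}\le C .$$

Thus $\eta e=w+R(\eta e)$ is bounded by a constant. Since $x_0$ is arbitrary, (4.4) follows. ∎

By (2.5), the error $e=u-\hat u$ satisfies (4.2) with $f=C|\nabla^mu|$. Together with Theorem 2.1, this proves our main estimate.

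**Theorem 4.1:** Let $m=1$ or $2$, and let the partition be $\kappa$-regular with $h\le h_0$. Then Problem I-A has a unique solution, determined by (1.2) and (1.3). Let $\rho$ be given by (2.2), with the constant $\varepsilon$ of Lemma 4.2. If the data are the integrals of $u\in W^{m,p}(\Omega)$, where $2\le p\le\infty$ and $\mu\ge0$, then

$$\|\rho^{-m}(u-\hat u)\|_p\le C\|\nabla^mu\|_p . \tag{4.5}$$

In particular, if $d\le2m$ and $u\in W^{m,\infty}(\Omega)$, then almost everywhere in $\Omega$

$$|u(x)-\hat u(x)|\le C\rho(x)^m\|\nabla^mu\|_\infty\le Ch^m\|\nabla^mu\|_\infty . \tag{4.6}$$

The order doubles for functions satisfying the natural boundary conditions.

**Corollary 4.1:** Under the hypotheses of Theorem 4.1, suppose that $A(u,v)=\int_\Omega gv$ for all $v\in H^m(\Omega)$, with $g\in L_p(\Omega)$. Then

$$\|u-\hat u\|_p\le Ch^{2m}\|g-Pg\|_p .$$

**Proof:** For $v\in V$ we have $A(e,v)=\int(g-Pg)v$. So (4.2) holds with $f=\rho^m|g-Pg|$. ∎

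**Remark:** Estimate (4.6) covers Problems I-1 and I-2. If in addition $\inf u>0$, it shows that $\hat u$ is positive for small $h$, and so also solves the problem with a non-negativity constraint. If a second function $g\in W^{m,\infty}(\Omega)$ is estimated from exact data in the same way, then $\hat g/\hat u-g/u=O(h^m)$ uniformly.

## 5. Higher Order Roughness Criteria – The Loss of Accuracy.

All our examples start from a *grid partition*. Take the cubes of a grid of small side $\ell$ that lie in $\Omega$, and adjoin each remaining point of $\Omega$ to a nearest cube. Every point is within $C\ell$ of such a cube. The partition is therefore regular, with a constant depending only on $\Omega$, and the cubes away from the boundary are unchanged.

Given a small $h$, choose $\ell\asymp h$ so that all cells, and all unions of two adjacent cubes, have diameter at most $h$. There is a block of $(n+2)^d$ unchanged cubes with $n\asymp1/h$. We translate, and dilate the cubes to side $1$, $2$ or $4$ as convenient. Returning to the original scale multiplies the ratio $\|e\|_p/\|\nabla^mu\|_\infty$ by a factor comparable to

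$$h^{m+d/p}. \tag{5.1}$$

In the dilated scale, Lemma 2.2 gives $\|v\|_{H^m}\le C|v|_m$ on $V$ for all the partitions used below. If $w\in V$, then $e-w$ is the $A$-orthogonal projection of $u-w$ onto $V$. Hence

$$\|e-w\|_{H^m}\le C|u-w|_m,\qquad w\in V. \tag{5.2}$$

Now let $m\ge3$. We shall use very small cells to impose a differential equation along a connected system of hyperplanes. This forces an error spread over the whole block to be accompanied by a tall peak at one place.

Take the cubes $(-\frac12,\frac32)^d+2Z^d$ and the inner block $G=(-\frac12,2n-\frac12)^d$. Choose $u\in C_0^\infty(\Omega)$ with zero integral over every grid cell, with $\|\nabla^mu\|_\infty\le C$, and with

$$u=\sin\pi x_1\,\sin\pi x_2\quad\text{on }G .$$

To obtain it, cut off this product in the layer of cubes around $G$, and correct the integrals there by multiples of a fixed bump function.

Let $y=(0,\frac12,\dots,\frac12)$ and $0<r\le\frac14$. Let $\zeta(x)=x_1\zeta_0(x)$, where $\zeta_0\in C_0^\infty(B(0,1))$ is radial, non-negative, and equal to $1$ on $B(0,\frac12)$. For a small constant $\delta$, chosen later, put

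$$w(x)=u(x)+a\,\zeta\Big(\frac{x-y}r\Big),\qquad a=\delta n^{d/2}r^{m-d/2}. \tag{5.3}$$

Then $w$ has zero integral over every grid cell, and $|u-w|_m\le C\delta n^{d/2}$. It vanishes on

$$\Sigma=\{x\in G\mid x_1\in Z\text{ or }x_2\in Z\}.$$

We call the points where both $x_1$ and $x_2$ are integers *crossings*, and the components of the rest of $\Sigma$ *faces*. The normal $\nu$ to a face is the first or the second coordinate vector. On every face $\partial_\nu w\ne0$, and at the crossings $\partial_1\partial_2w=\pm\pi^2$.

**Lemma 5.1:** There is $\kappa_0>0$, depending only on $\Omega$, and for all small $\tau$ there is a $\kappa_0$-regular refinement of the grid partition, whose space $V_\tau$ has the following properties.

(a) $w\in V_\tau$.

(b) If $e_\tau\in V_\tau$ and $e_\tau\to v$ weakly in $H^m(\Omega)$ along a sequence $\tau\to0$, then $\partial_\nu v=\lambda\,\partial_\nu w$ almost everywhere on $\Sigma$, for a single constant $\lambda$.

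**Proof:** In this proof $w$ is fixed, and the error terms may depend on it.

*The partition.* Let $B$ be the unit ball. For an ellipsoid $K$ centred at $0$, let $M(K)=\langle xx^T\rangle_K$. As $K$ ranges over such ellipsoids in $\frac12B$, these matrices cover an open set of symmetric matrices. We can therefore fix $K_1,\dots,K_l\subset\frac12B$ such that the matrices

$$Y_j=M(B)-M(K_j)$$

span the symmetric matrices. We write $Y:Y'$ for the trace inner product and $D^2$ for the Hessian.

On each face take a cubical lattice of spacing $5\tau$. Keep the points $z$ at distance more than $\tau^{1/2}$ from the crossings and from the boundaries of the grid cubes. Give these points the types $1,\dots,l$ periodically along one lattice direction.

Let $K$ be $B$ or one of the $K_j$. The function $s\mapsto\langle w\rangle_{z+s\nu+\tau K}$ is $O(\tau^2)$ at $s=0$. For $|s|\le\tau$ its derivative is $\partial_\nu w(z)+O(\tau)$, and $|\partial_\nu w(z)|\ge c\tau^{1/2}$. It therefore has a zero $s_K=O(\tau^{3/2})$. Uniformly on compact subsets of a face, Taylor's formula gives

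$$s_K=-\frac{\tau^2}2\,\frac{M(K):D^2w(z)}{\partial_\nu w(z)}+O(\tau^3). \tag{5.4}$$

At a point $z$ of type $j$ put

$$B'=z+s_B\nu+\tau B,\qquad K'=z+s_{K_j}\nu+\tau K_j .$$

Remove $B'$ from its grid cube, and introduce the two cells $K'$ and $B'\setminus K'$. For small $\tau$ the shifts are less than $\tau/10$. Thus the balls $B'$ are disjoint, $K'\subset B'$, and $B'\setminus K'$ contains a ball of radius $\tau/10$. What remains of each cube of $G$ contains the ball of radius $1/4$ about its centre. So the partition is $\kappa_0$-regular, and (a) holds by construction.

*The limiting equation.* We claim that on each face, for each $j$, the trace of

$$\Psi(v)=Y_j:\Big(D^2v-\frac{\partial_\nu v}{\partial_\nu w}D^2w\Big) \tag{5.5}$$

vanishes. The boundaries of the grid cubes meet a face in a null set. It therefore suffices to work in a small box $O$, centred on the face and compactly contained in a grid cube, on whose closure $\partial_\nu w\ne0$. Since $m\ge3$, the functions $\Psi(e_\tau)$ are bounded in $H^1(O)$ and converge to $\Psi(v)$ in $L_2(O)$.

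Let $\theta$ be a smooth function on the face, with compact support in $O$. Let $z\in\operatorname{supp}\theta$ have type $j$, and put $U_z=B(z,2\tau)$. Let $q$ be the quadratic polynomial whose derivatives of order at most two have the same means over $U_z$ as those of $e_\tau$. Then

$$\langle|e_\tau-q|\rangle_{U_z}\le C\tau^3\langle|\nabla^3e_\tau|\rangle_{U_z},\qquad\partial_\nu q(z)=\langle\partial_\nu e_\tau\rangle_{U_z},\qquad D^2q=\langle D^2e_\tau\rangle_{U_z}.$$

Moreover,

$$\langle q\rangle_{B'}-\langle q\rangle_{K'}=(s_B-s_{K_j})\,\partial_\nu q(z)+\tfrac12\tau^2\,Y_j:D^2q+O(\tau^4|D^2q|).$$

The means of $e_\tau$ over $B'$ and $K'$ both vanish. Insert (5.4) and divide by $\tau^2$. Since $D^2w/\partial_\nu w$ varies by $O(\tau)$ on $U_z$, we obtain

$$|\langle\Psi(e_\tau)\rangle_{U_z}|\le C\tau\sum_{k=1}^3\langle|\nabla^ke_\tau|\rangle_{U_z}. \tag{5.6}$$

Define $L_\tau(F)=\tau^{d-1}\sum_z\theta(z)\langle F\rangle_{U_z}$, the sum being over the points of type $j$. The balls $U_z$ are disjoint and lie in a slab of thickness $4\tau$. By (5.6) and the Schwarz inequality, $L_\tau(\Psi(e_\tau))=O(\tau^{1/2})$. The trace inequality on the hyperplanes of the slab gives

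$$|L_\tau(F)|\le C\|F\|_{2,O}^{1/2}\|F\|_{H^1(O)}^{1/2}. \tag{5.7}$$

Applying this to $\Psi(e_\tau)-\Psi(v)$, we find that $L_\tau(\Psi(v))\to0$.

For smooth $F$, Riemann sums show that $L_\tau(F)$ tends to a fixed positive multiple of the integral of $\theta F$ over the face. By (5.7) and density, the same holds for every $F\in H^1(O)$. Since $\theta$ is arbitrary, the claim follows.

*The constant $\lambda$.* The $Y_j$ span the symmetric matrices. Hence on each face

$$D^2v=\lambda D^2w,\qquad\lambda=\partial_\nu v/\partial_\nu w .$$

The function $\lambda$ is locally in $H^1$ of the face. For a tangential derivative $\partial_t$,

$$\partial_t\lambda=\frac{\partial_t\partial_\nu v-\lambda\,\partial_t\partial_\nu w}{\partial_\nu w}=0 .$$

So $\lambda$ is constant on each face.

Near a crossing, $F=\partial_1\partial_2v/\partial_1\partial_2w$ belongs to $H^1$, and its trace on each adjacent face is the constant of that face. Let $\lambda,\lambda'$ be the constants of two perpendicular faces there. On almost every quarter circle of radius $t$ joining them in an $(x_1,x_2)$-plane, the integral of $|\nabla F|^2$ is at least $2|\lambda-\lambda'|^2/(\pi t)$. Integrability at $t=0$ forces $\lambda=\lambda'$. All faces are linked through crossings, and (b) follows. ∎

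**Theorem 5.1:** Let $m\ge3$, $2\le p\le\infty$ and $\kappa\le\kappa_0$. For all small $h$ and all $0<r\le\frac14$,

$$\mathcal E_p(h,\kappa)\ge c\,(rh)^\mu. \tag{5.8}$$

In particular $\mathcal E_p(h,\kappa)\ge ch^\mu$, and $\mathcal E_p(h,\kappa)=\infty$ if $\mu<0$.

**Proof:** Let $e_\tau$ be the error for $u$ on the partition of Lemma 5.1. By (5.2), a sequence of these errors has a weak limit $v$ with

$$\|v-w\|_{H^m}\le C\delta n^{d/2},\qquad|v|_m\le Cn^{d/2}.$$

The constants here and below are independent of $n$ and $r$. By Lemma 5.1 and the trace inequality on each grid cube,

$$c\,|\lambda-1|\,n^{d/2}\le\|\partial_\nu(v-w)\|_{L_2(\Sigma)}\le C\delta n^{d/2}.$$

Fix $\delta$ so small that $\lambda\ge\frac12$.

Put $F(x)=v(y+rx)$ on the unit ball $B$, and $\Gamma=\{x_1=0,\ |x|<\frac12\}$. By (5.3), $\partial_1F\ge a/2$ on $\Gamma$. Also

$$\|\nabla^mF\|_{2,B}\le Cr^{m-d/2}n^{d/2}\le Ca .$$

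The map $F\mapsto\partial_1F|_\Gamma$ is compact from $H^m(B)$ to $L_2(\Gamma)$. Hence for every $t>0$,

$$\|\partial_1F\|_{L_2(\Gamma)}\le t\|\nabla^mF\|_{2,B}+C_t\|F\|_{2,B}.$$

A small fixed $t$ gives $\|F\|_{2,B}\ge ca$. Consequently

$$\liminf\|e_\tau\|_p\ge\|v\|_p\ge c\,a\,r^{d/p}\ge c\,n^{d/2}r^\mu .$$

Multiplication by the factor (5.1) proves (5.8). ∎

## 6. Two Examples with Chains of Subregions.

We next show that neither the condition $\mu\ge0$ nor the inscribed balls can be omitted from Theorem 4.1. Both examples hold for every $m$ and every form (1.1).

Let $U$ be a unit cube with integer vertices, $I$ an even integer, and $0\le\theta\le1$. Divide $U$ into the striped sets

$$U^+=\{x\in U\mid\text{the fractional part of }Ix_1\text{ is less than }\theta\},\qquad U^-=U\setminus U^+ .$$

Fix $\psi\in C_0^\infty(U)$ with $\int\psi=1$, obtained by convolving a bump function, in the variable $x_1$, with the indicator of an interval of length $\frac12$. This length is a multiple of the period $1/I$, so

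$$\int_{U^+}\psi=\theta\quad\text{for every even }I. \tag{6.1}$$

If $\theta=t/(1+t)$, then $\chi_{U^+}-t\chi_{U^-}$ has an antiderivative in $x_1$ that is bounded by $1/I$ and vanishes at both ends. Therefore

$$\Big|\int_{U^+}v-t\int_{U^-}v\Big|\le I^{-1}\int_U|\partial_1v|,\qquad v\in H^1(U). \tag{6.2}$$

**Theorem 6.1:** If $\mu<0$, there is $\kappa>0$, depending on $p$, such that $\mathcal E_p(h,\kappa)=\infty$ for all small $h$.

**Proof:** Since $\mu<0$, we can fix $t_*$ and $t$ with

$$4^{-(d-d/p)}<t_*<t<4^{-(m+d/2)}. \tag{6.3}$$

Put $\theta=t/(1+t)$. Inside the grid cube $Q=(0,4)^d$ take the cubes $U_k=4^{-k}(1,2)^d$, $0\le k\le K$. For $0<k<K$, divide $U_k$ by the scaled stripes. Put $U_0^+=U_0$ and $U_K^-=U_K$. Replace the cell $Q$ by the cells

$$U_k^+\cup U_{k+1}^-,\qquad0\le k<K, \tag{6.4}$$

together with dyadic cubes of a small side $\tau$ filling the rest of $Q$. This partition is $\kappa$-regular, where $\kappa$ depends on $I$ and $t$ but not on $K$ or $\tau$.

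Let $\psi_k(x)=4^{kd}\psi(4^kx)$, with $\psi$ supported in $U_0$, and take $u=\psi_0$. As $\tau\to0$, a sequence of the errors converges weakly to a function $v$ that vanishes on $Q\setminus\bigcup U_k$. Thus $v_k=v\chi_{U_k}$ belongs to $H_0^m(U_k)$.

Let $W$ be the space of functions in $\bigoplus_kH_0^m(U_k)$ with zero integral over each cell (6.4). It is contained in $V$ for every $\tau$. Hence

$$A(u-v,\varphi)=0,\qquad\varphi\in W. \tag{6.5}$$

For $1\le k\le K$ put $\beta_k=4^{-k(m+d/2)}$ and

$$\sigma_k=\int_{U_k^-}v=-\int_{U_{k-1}^+}v,\qquad v^k=\sum_{j=k}^Kv_j,\qquad T_k=\sum_{j=k}^K(-t)^{j-k}\frac{\psi_j}{\int_{U_j^-}\psi_j}.$$

By (6.1), $T_k$ has integral $1$ over $U_k^-$, and integral $0$ over $U_j^+\cup U_{j+1}^-$ for $j\ge k$. Since $|\psi_j|_m=|\psi|_m/\beta_j$, the last inequality in (6.3) gives $|T_k|_m\le C/\beta_k$. Here and below the constants are independent of $I$ and $K$.

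The function $v^k-\sigma_kT_k$ lies in $W$. By (6.5), $A(v^k,v^k)=\sigma_kA(v^k,T_k)$, and so

$$|v^k|_m\le C|\sigma_k|/\beta_k. \tag{6.6}$$

Scale (6.2), and use the Poincaré inequality in $H_0^m(U_k)$. For $1\le k<K$ this gives

$$|\sigma_{k+1}+t\sigma_k|\le CI^{-1}\beta_k|v_k|_m\le CI^{-1}|\sigma_k| .$$

Fix $I$ so large that $|\sigma_{k+1}|\ge t_*|\sigma_k|$. This also fixes $\kappa$.

It remains to bound $\sigma_1$ from below. Let $g\in H_0^m(U_0)$ satisfy $A(g,\varphi)=\int\varphi$ for all $\varphi\in H_0^m(U_0)$. Then $|\int g|\le C$ and $g-(\int g)T_1\in W$. By (6.5) and (6.6),

$$|1+\sigma_1|=|A(u-v,g)|=\Big|\int g\Big|\,|A(v^1,T_1)|\le C|\sigma_1| .$$

Thus $|\sigma_1|\ge c$. Hölder's inequality on $U_K$ now gives

$$\|v\|_p\ge4^{K(d-d/p)}|\sigma_K|\ge c\,(4^{d-d/p}t_*)^K .$$

By (6.3), the right side tends to infinity with $K$. Since $\|v\|_p$ is at most the lower limit of the norms of the errors, the theorem follows. ∎

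The second example shows that comparable diameters and volumes are no substitute for (1.4).

**Theorem 6.2:** Let $2\le p\le\infty$. For every small $h$ there are a partition with $h_i\le h$ and $|\Omega_i|\ge ch^d$ for all $i$, and a function $u$ with $\|\nabla^mu\|_\infty\le1$, such that $\|u-\hat u\|_p\ge ch^\mu$.

**Proof:** Number a block of $n^d$ unit grid cubes as $U_0,\dots,U_K$, so that consecutive cubes are adjacent. Divide $U_k$ into stripes with parameter $\theta_k$, where

$$\theta_0=1,\qquad\theta_k=\tfrac12\ \ (1\le k\le K'),\qquad\theta_k=\tfrac23\ \ (K'<k<K),\qquad\theta_K=0 .$$

Use the cells (6.4) in the block. They have bounded diameter and volume at least $\frac56$.

Define $a_0=1$ and

$$\theta_ka_k+(1-\theta_{k+1})a_{k+1}=0. \tag{6.7}$$

Then $|a_k|=2$ for $1\le k\le K'$, $|a_k|=3\cdot2^{k-K'-1}$ for $K'<k<K$, and $|a_K|=2^{K-K'-1}$. Given a small constant $\delta$ and a large $n$, choose $K'$ so that $\delta n^{d/2}\le|a_K|<2\delta n^{d/2}$. With $\psi_k$ now denoting the translate of $\psi$ to $U_k$, put

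$$w=\sum_{k=0}^Ka_k\psi_k,\qquad u=\sum_{k=0}^{K'}a_k\psi_k .$$

Then $\|\nabla^mu\|_\infty\le C$ and $|u-w|_m\le C\delta n^{d/2}$. By (6.1), $w\in V$ for every even $I$.

By (5.2), as $I\to\infty$ a sequence of the errors converges in $L_2$ to a function $v$ with $\|v-w\|_2\le C\delta n^{d/2}$. Since $\chi_{U_k^+}$ tends weakly to $\theta_k\chi_{U_k}$, the numbers $\int_{U_k}v$ satisfy (6.7). They therefore equal $\lambda a_k$ for some $\lambda$. All $|a_k|$ are at least $1$, so

$$|\lambda-1|\,n^{d/2}\le\|v-w\|_2\le C\delta n^{d/2}.$$

For a small fixed $\delta$ we get $\lambda\ge\frac12$, and hence $\|v\|_p\ge|\int_{U_K}v|\ge cn^{d/2}$. Take $I$ large in the sequence, and multiply by the factor (5.1). ∎

## 7. The Exact Order of Accuracy.

We can now solve Problem E. We take $\kappa_0$ small enough that the grid partitions are also $\kappa_0$-regular.

**Theorem 7.1:** Let $\Omega\subset R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $A$ be as in (1.1). Let $2\le p\le\infty$, $\mu=m-d/2+d/p$ and $0<\kappa\le\kappa_0$. For all sufficiently small $h$:

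(i) If $\mu\ge0$ and $m\le2$, then $ch^m\le\mathcal E_p(h,\kappa)\le Ch^m$.

(ii) If $\mu\ge0$ and $m\ge3$, then $ch^\mu\le\mathcal E_p(h,\kappa)\le Ch^\mu$.

(iii) If $\mu<0$ and $m\ge3$, then $\mathcal E_p(h,\kappa)=\infty$. The same holds for $m\le2$ when $\kappa$ is sufficiently small, depending on $p$, $\Omega$ and the bounds for the coefficients.

The upper bounds in (i) and (ii) hold for every $\kappa>0$.

**Proof:** The upper bound in (i) is Theorem 4.1. For the lower bound, place a copy of a fixed non-zero bump function with zero integral in each cube of the block of a grid partition, and let $u$ be their sum. Then $\hat u=0$, and in the original scale $\|u\|_p\ge ch^m\|\nabla^mu\|_\infty$.

The upper bound in (ii) is Theorem 2.1, or Corollary 3.1 when $p=\infty$ and $d=2m$. The lower bound is Theorem 5.1. Part (iii) follows from Theorems 5.1 and 6.1. ∎

**Remark:** The lower bounds concern the worst case, and the functions and partitions used depend on $h$. The examples of Sections 5 and 6 contain non-convex cells, and those of Section 6 contain disconnected cells. We do not determine whether the loss for $m\ge3$ persists when all cells are convex.
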